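\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dcut}{d_{\square}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\one}{\mathbf 1}

\title{Near-Optimal Certified Pruning of Deep ReLU Networks\\ Based on a Cut-Path-Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz bounds in parameter space certify that a pruned network stays close to the original one on all inputs. They do not say how to find the sparse network with the best certificate. We solve this problem approximately, for every ReLU network on a directed acyclic graph. Given a network with $n$ neurons and $L$ hidden levels, and a budget $k$, a polynomial-time algorithm returns a network with at most $(1+\delta)k$ weights. Its uniform error is at most $O(7^L\delta^{-1}\log(n/\delta))$ times \textbf{the smallest error certifiable for any network with $k$ weights} on the same graph, by any bound that ignores the slopes of the activations. With $O(k\log n)$ weights the ratio is $O(7^L)$, whatever the width. Under standard complexity assumptions, neither the slack $\delta$ nor the exponential dependence on $L$ can be removed from the first guarantee. The proof uses the \emph{cut-path-metric}, a norm on the path-lifting that can be smaller than the $\ell^1$-path-metric by the square root of the width per layer. We show that, after sign flips of neurons, it gives the best slope-independent Lipschitz bound up to a factor $7^{L+1}$.
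\end{abstract}

\section{Introduction}

To prune a network with parameters $\theta$ is to find sparse parameters $\theta'$ whose realization $R_{\theta'}$ is close to $R_\theta$. A guarantee valid on all inputs takes the form
\begin{equation}\label{eq:generic}
\|R_\theta(x)-R_{\theta'}(x)\|_1\le \|x\|_\infty\, d(\theta,\theta'),
\end{equation}
where $x$ includes a coordinate equal to one for the biases. \citet{source} proved \eqref{eq:generic}, for parameters with the same signs, with the $\ell^1$-path-metric $d(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|_1$. Here $\Phi(\theta)$, the path-lifting, lists the products of the weights along all paths. Their bound is invariant under neuron-wise rescalings and leads to a pruning rule. They left two questions open.
\begin{itemize}[leftmargin=*]
\item \textbf{Is there a sharper metric on path-liftings?} The $\ell^1$-norm ignores all cancellations between paths.
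\item \textbf{Can the bound be minimized under a sparsity constraint?} This problem is combinatorial, and the bound is not convex in $\theta'$.
\end{itemize}
The questions are linked. Once a metric accounts for cancellations, the cost of removing a set of weights is no longer close to a sum of individual scores, and ranking the weights by size can be far from optimal.

\textbf{Main contribution.} We answer both questions, up to explicit factors. We replace the $\ell^1$-norm by a cut norm, and obtain a rescaling-invariant pseudo-metric $\dcut$. It is at most the $\ell^1$-path-metric, and at most every bound that holds regardless of the slopes of the activations. Therefore
\begin{equation}\label{eq:opt}
\OPT_k(\theta):=\inf_{\|\theta'\|_0\le k}\dcut(\theta,\theta')
\end{equation}
lies below the error that any of these bounds can certify for any network with $k$ weights on the same graph. The competitor $\theta'$ may choose both its support and its values. Our main result (Theorem~\ref{thm:prune}) is a polynomial-time algorithm that finds $\hat\theta$ with
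\begin{equation}\label{eq:intro}
\|\hat\theta\|_0\le(1+\delta)k,\qquad
\|R_\theta(x)-R_{\hat\theta}(x)\|_1\le C\,7^L\,\frac{\log(n/\delta)}{\delta}\,\|x\|_\infty\,\OPT_k(\theta)\quad\text{for all }x.
\end{equation}
Here $n$ is the number of neurons, $L$ is the largest number of hidden neurons on a path, and $C$ is absolute. Nothing is assumed about the weights. We know of no earlier guarantee of this kind, even for a single linear layer.

\textbf{Plan.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and the cut-path-metric. Section~\ref{sec:lip} gives the associated Lipschitz bound. Section~\ref{sec:prune} presents the pruning theorem, the hardness results and the algorithm. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Pruning with Guarantees}

\textbf{(i) Path-based bounds.} Path-norms and the path-lifting were developed by \citet{nts}, \citet{stock} and \citet{toolkit}. The closest work is \citet{source}, whose path-magnitude rule removes the weights that contribute least to $\|\Phi(\theta)\|_1$.

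\textbf{(ii) Sampling.} Random sparsification of matrices \citep{am,bkks} and of networks \citep{baykal} comes with error bounds in terms of norms, stable ranks or sensitivities. These bounds do not compare the output with the best sparse approximation of the given instance.

\textbf{(iii) Optimization.} Net-Trim \citep{nettrim} solves one convex program per layer, with recovery guarantees for Gaussian inputs. CHITA \citep{chita} minimizes a quadratic model of the loss under an $\ell^0$ constraint. For general sparse regression, even guarantees that relax both the sparsity and the error are intractable \citep{fkt}. Our result therefore has to use the structure of the metric.

\subsection{Relation to Semidefinite Certificates}

Maximizing over all activation patterns is a standard way to bound the Lipschitz constant of one network in its input \citep{virmaux}. It has a semidefinite relaxation \citep{lipsdp}, whose ratio for one hidden layer is at most Grothendieck's constant \citep{wpj}, as for the cut norm of a matrix \citep{alonnaor}. \citet{ldd} bound the distance between two given networks by a semidefinite program. They give no approximation ratio and do not optimize the sparse network.

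We borrow several tools. Lemma~\ref{lem:groth} applies Grothendieck's inequality level by level, in the spirit of the theorem of \citet{krivine74} on Banach lattices. We claim no novelty for its one-network case. What we need is the two-network case, whose dual aligns the two networks. The dual weights are analogous to the $D$-scalings of robust control \citep{doyle}. Our rounding combines the filtering idea of \citet{linvitter} with entrywise sampling as in \citet{am}.

\section{ReLU DAGs, Invariances, and the Cut-Path-Metric}\label{sec:model}

An architecture is a directed acyclic graph (DAG) with $n$ neurons, partitioned into levels $V_0,\dots,V_{L+1}$. Every edge goes to a strictly higher level, so arbitrary skip connections are allowed. The inputs are $V_0$, the outputs are $V_{L+1}$, and the other neurons form the hidden set $H$. We write
\[
D=L+1,\qquad I=H\cup V_{L+1},\qquad J=V_0\cup H.
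\]
Parameters are matrices $\theta\in\R^{I\times J}$, where $\theta_{vu}$ is the weight of the edge $u\to v$ and is zero if there is no such edge. The number of nonzero entries is $\|\theta\|_0$. Biases are weights of edges leaving an extra input, which is set to one.

On input $x$, the values $z\in\R^J$ of the neurons are $z_u=x_u$ for $u\in V_0$ and $z_v=\rho_v((\theta z)_v)$ for $v\in H$. The realization is $R_\theta(x)=(\theta z)_{V_{L+1}}$. The activations have the form
\begin{equation}\label{eq:act}
\rho_v(t)=a_v\max(t,0)+b_v\min(t,0),\qquad a_v,b_v\in[0,1].
\end{equation}
This includes ReLU, leaky ReLU and identity neurons. Max-pooling can be rewritten using $\max(s,t)=t+\mathrm{ReLU}(s-t)$, and our statements then refer to the rewritten graph. Convolutions are treated as layers with untied weights.

\subsection{Rescaling Symmetries and Path-Lifting}

For a path $p$ from an input $p_0$ to an output $p_{\rm end}$, let $\Phi_p(\theta)$ be the product of its weights. For $\lambda\in(\R\setminus\{0\})^H$, extended by one outside $H$, put
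\[
(\lambda\diamond\theta)_{vu}=\lambda_v\theta_{vu}/\lambda_u.
\]
This preserves $\Phi(\theta)$ and the support of $\theta$. It preserves $R_\theta$ when $\lambda>0$. We call it a \emph{sign flip} when $\lambda\in\{\pm1\}^H$. A sign flip may change the realization.

\subsection{The Cut-Path-Metric and Certificates}

\begin{definition}
For a vector $\varphi$ indexed by paths, let
\[
\|\varphi\|_\square=\max\Big\{\sum_p\varphi_p\,x_{p_0}\,y_{p_{\rm end}}\prod_{v\in p\cap H}m_v\ :\ \|x\|_\infty\le1,\ \|y\|_\infty\le1,\ m\in[0,1]^H\Big\}.
\]
The \emph{cut-path-metric} is $\dcut(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|_\square$.
\end{definition}

A path is determined by its set of neurons. Inclusion--exclusion over the masks $m\in\{0,1\}^H$ supported on one path therefore gives the first of the inequalities
\begin{equation}\label{eq:compare}
2^{-L}\|\varphi\|_\infty\le\|\varphi\|_\square\le\|\varphi\|_1.
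\end{equation}

\begin{definition}
A number $\varepsilon$ is a \emph{certificate} for $(\theta,\theta')$ if $\|R_\theta(x)-R_{\theta'}(x)\|_1\le\varepsilon\|x\|_\infty$ for all $x\in\R^{V_0}$ and all activations \eqref{eq:act}, taken to be the same in both networks.
\end{definition}

Bounds by products of operator norms, such as that of \citet{nbs}, give certificates, since they only use that the activations are $1$-Lipschitz and vanish at zero. Choosing $\rho_v(t)=m_vt$ shows that
\begin{equation}\label{eq:lower}
\text{every certificate for }(\theta,\theta')\text{ is at least }\dcut(\theta,\theta').
\end{equation}

\section{A Nearly Optimal Rescaling-Invariant Lipschitz Bound}\label{sec:lip}

The lower bound \eqref{eq:lower} is attained, up to a sign flip and a factor independent of the width.

\begin{theorem}\label{thm:lip}
For all parameters $\theta,\theta'$ there is $\lambda\in\{\pm1\}^H$ such that, for all activations \eqref{eq:act} and all $x$,
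\[
\|R_\theta(x)-R_{\lambda\diamond\theta'}(x)\|_1\le 7^{L+1}\,\|x\|_\infty\,\|\Phi(\theta)-\Phi(\theta')\|_\square.
\]
\end{theorem}

\subsection{Why the sign flip is necessary}

The flip cannot be replaced by the same-sign assumption of \citet{source}. Let $S$ be a $w\times w$ Hadamard matrix and $O$ the all-ones matrix. Take one hidden ReLU layer. Let both layers of $\theta$ equal $(S+O)/2$, and both layers of $\theta'$ equal $(S-O)/2$. Then $\theta_{vu}\theta'_{vu}=0$ on every edge. For a diagonal mask $M$, the two masked products differ by $(SMO+OMS)/2$, so $\dcut(\theta,\theta')\le w^{5/2}$. On the all-ones input, however, $R_{\theta'}$ vanishes and $\|R_\theta\|_1=w^3/4+O(w^{5/2})$.

For pruning the flip costs nothing, because it preserves sparsity.

\subsection{Approximate computation of the cut-path-metric}

We replace the values of the neurons by vectors in a Euclidean space. Choose $\bz_u=\bz'_u$ of norm at most one for each input $u$, and a pair $\bz_v,\bz'_v$ for each hidden $v$. Put $\bh=\theta\bz$ and $\bh'=\theta'\bz'$, and require
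\begin{equation}\label{eq:gram}
\operatorname{Gram}(\bz_v,\bz'_v)\preceq\operatorname{Gram}(\bh_v,\bh'_v)\qquad(v\in H).
\end{equation}
Let $\mathrm{SDP}(\theta,\theta')$ be the maximum of $\sum_{v\in V_{L+1}}\langle\mathbf y_v,\bh_v-\bh'_v\rangle$ over these choices and over $\|\mathbf y_v\|\le1$. This is a semidefinite program in the Gram matrix of all the vectors.

\begin{lemma}\label{lem:groth}
With $K=6.05$, we have $\dcut(\theta,\theta')\le\mathrm{SDP}(\theta,\theta')\le K^{D}\dcut(\theta,\theta')$.
\end{lemma}

The proof is in Appendix~\ref{app:groth}.

\subsection{Improvement over the $\ell^1$-path-metric}

Take $L+1$ consecutive $w\times w$ Hadamard layers. Then $\|\Phi(\theta)\|_1=w^{L+2}$, whereas
\[
\|\Phi(\theta)\|_\square\le w^{(L+3)/2}=\sqrt w\,\|\Phi(\theta)\|_2.
\]
The gain is $\sqrt w$ per layer. \citet{source} suggested $\ell^p$-norms with $p>1$ as a way to obtain such gains. No such norm gives \eqref{eq:generic} with a constant independent of the width: if all weights and inputs equal one, then $\|R_\theta(x)\|_1=\|\Phi(\theta)\|_1$. The cut norm handles both examples.

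\subsection{Proof sketch of Theorem~\ref{thm:lip} (full proof in Appendix~\ref{app:lip})}

The dual of the semidefinite program attaches a positive quadratic form in two variables to each hidden neuron. Completing the square writes it as $(z-\lambda_vz')^2/\beta_v+\alpha_v(\lambda_vz')^2$. The numbers $\lambda_v$ define a signed rescaling that aligns $\theta'$ with $\theta$. After this rescaling, the two squares measure the difference between the networks and the size of the second network. A $1$-Lipschitz activation vanishing at zero increases neither of them.

\section{Near-Optimal Pruning}\label{sec:prune}

\begin{theorem}\label{thm:prune}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given rational parameters $\theta$, integers $k,\tau\ge1$ and $\delta\in(0,1]$, it returns parameters $\hat\theta$ and a certificate $\hat\varepsilon$ for $(\theta,\hat\theta)$ such that
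\[
\|\hat\theta\|_0\le(1+\delta)\tau k,\qquad
\hat\varepsilon\le\frac{C\,7^L}{\delta}\Big(1+\frac{\log(n/\delta)}{\tau}\Big)\OPT_k(\theta).
\]
Its expected running time is polynomial in the bit size of the input, $\tau$ and $1/\delta$.
\end{theorem}

The case $\tau=1$ is \eqref{eq:intro}. The case $\delta=1$, $\tau=\lceil\log n\rceil$ gives $O(k\log n)$ weights and the ratio $O(7^L)$. By \eqref{eq:lower}, $\hat\varepsilon$ also bounds $\dcut(\theta,\hat\theta)$. When $L=0$, the benchmark $\OPT_k$ is the smallest true uniform error.

Ranking by magnitude or by path-magnitude has no such guarantee. The two rules coincide when $L=0$. Take a block-diagonal matrix made of a $w\times w$ all-ones block and twice a $2w\times2w$ Hadamard matrix, with $k=w^2$. Removing the second block shows that $\OPT_k\le2(2w)^{3/2}$. Even with $4k$ weights, both rules remove the first block, and their error is $w^2$.

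\subsection{Why the slack and the exponential factor are necessary}

Say that an algorithm has ratio $g$ if its output satisfies $\dcut(\theta,\hat\theta)\le g\,\OPT_k(\theta)$.

\begin{proposition}\label{prop:hard}
Consider randomized polynomial-time algorithms.
\begin{enumerate}[label=(\roman*),nosep]
\item There is $c>1$ such that none achieves $\|\hat\theta\|_0\le5k/4$ with ratio $c^Ln$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item Even for $L=0$, none achieves $\|\hat\theta\|_0\le k$ with ratio $(\log n)^{O(1)}$, unless the randomized exponential time hypothesis fails.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hard}.

\subsection{A convex pruning criterion}

Let $\alpha\in\R_{>0}^J$ and $\beta\in\R_{>0}^I$. Write $\|z\|_\alpha^2=\sum_v\alpha_vz_v^2$, and define $\|\cdot\|_\beta$ and $\|\cdot\|_{1/\beta}$ in the same way. Restrictions of vectors are extended by zero when needed. Put
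\[
\|E\|_{\alpha,\beta}=\max_{z\ne0}\frac{\|Ez\|_{1/\beta}}{\|z\|_\alpha},\qquad
\mass(\alpha,\beta)=\sum_{u\in V_0}\alpha_u+\sum_{v\in V_{L+1}}\beta_v.
\]
Thus $\|E\|_{\alpha,\beta}$ is the spectral norm of the matrix $(E_{vu}/\sqrt{\alpha_u\beta_v})$.

\begin{definition}
The pair $(\alpha,\beta)$ is \emph{admissible} for $\theta$ if, for all $z\in\R^J$ and $y\in\R^I$,
\begin{equation}\label{eq:adm}
\|(\theta z)_H\|_\alpha\le\|z\|_\alpha,\qquad\|(\theta^\top y)_H\|_\beta\le\|y\|_\beta.
\end{equation}
\end{definition}

These conditions are linear matrix inequalities in $(\alpha,\beta)$, and \emph{they involve only the original network}. The condition $\|E\|_{\alpha,\beta}\le1$ is a linear matrix inequality in $(\alpha,\beta,E)$. The next two lemmas, proved in Appendix~\ref{app:lin}, show that this convex criterion can replace $\dcut$ in \eqref{eq:opt}.

\begin{lemma}\label{lem:complete}
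If $\dcut(\theta,\theta')<\varepsilon$, there are $\theta^\circ$ with support contained in that of $\theta'$, and $(\alpha,\beta)$ admissible for $\theta$, such that $\|\theta-\theta^\circ\|_{\alpha,\beta}\le1$ and $\mass(\alpha,\beta)\le4K^D\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:sound}
Let $(\alpha,\beta)$ be admissible for $\theta$, and let $\|\theta-\tilde\theta\|_{\alpha,\beta}\le1$. Obtain $\hat\theta$ from $\tilde\theta$ by setting to zero all weights entering or leaving a hidden neuron $v$ with $\alpha_v\beta_v>D^{-2}$. Then $5D^3\mass(\alpha,\beta)$ is a certificate for $(\theta,\hat\theta)$.
\end{lemma}

\subsection{The pruning method}\label{sec:alg}

\textbf{1. Clean up.} Delete the hidden neurons that lie on no path with $\Phi_p(\theta)\ne0$. If at most $k$ nonzero weights remain, return them with certificate zero.

\textbf{2. Solve one semidefinite program.} Put $\eta=\delta/12$. Let $B$ be the polynomially bounded integer specified in Appendix~\ref{app:prune}, and let $\mathcal S=\{2^j:|j|\le B+\lceil\log_2(1/\eta)\rceil\}$. The variables are:
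\begin{itemize}[nosep]
\item $\alpha,\beta$, and numbers $\kappa_{vu},r_{vu}\ge0$ for each edge;
\item a unit vector $\one$ and vectors $\xi_u^s,f_u^s,\zeta_v^t,g_v^t$, for $u\in J$, $v\in I$ and $s,t\in\mathcal S$;
\item numbers $p,q\ge0$ and $M$, for each edge and each $(s,t)\in\mathcal S^2$. We omit their indices.
\end{itemize}
Minimize $\mass(\alpha,\beta)$ subject to the following constraints, where $0/0=0$.
\begin{enumerate}[label=(C\arabic*)]
\item The pair $(\alpha,\beta)$ is admissible, with entries in $[2^{-B},2^B]$.
\item $\sum\kappa_{vu}\le k$, and every row and column of $(r_{vu})$ has sum at most one.
\item $\langle\xi_u^s,\one-\xi_u^s\rangle=0$ and $\|\one-\xi_u^s\|^2\le\alpha_u/s$. The same holds for $\zeta_v^t$, with $\beta_v/t$.
\item $\|f_u^s\|^2\le\alpha_u$, and $f_u^s\perp f_{u'}^{s'}$ whenever $u\ne u'$. The same holds for $g_v^t$, with $\beta_v$. If $u\to v$ is not an edge, then $\langle g_v^t,f_u^s\rangle=0$.
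\item For each edge $u\to v$ and each $(s,t)$, we have $p=0$ if $\theta_{vu}^2>st$, and
\begin{gather*}
p+q=\langle\zeta_v^t,\xi_u^s\rangle,\qquad p\,\theta_{vu}+M=\langle g_v^t,f_u^s\rangle,\qquad q\le\kappa_{vu},\\
|M|\le q\sqrt{st},\qquad p\,\theta_{vu}^2+M^2/q\le st\,r_{vu}.
\end{gather*}
\end{enumerate}

\textbf{3. Sample.} Choose $s_u\in\mathcal S\cap[\alpha_u/\eta,2\alpha_u/\eta)$ and $t_v\in\mathcal S\cap[\beta_v/\eta,2\beta_v/\eta)$. For each edge $u\to v$, take the numbers $p,q,M$ indexed by $(s_u,t_v)$. Let $\tilde\theta_{vu}$ be the average of $\tau$ draws from the law
\begin{equation}\label{eq:law}
0\ \text{ with probability }\frac p{p+q},\qquad\theta_{vu}-\frac Mq\ \text{ with probability }\frac q{p+q}.
\end{equation}
All draws are independent. Repeat this step until
\begin{equation}\label{eq:stop}
\|\tilde\theta\|_0\le(1+\delta)\tau k\quad\text{and}\quad
\|\theta-\tilde\theta\|_{\alpha,\beta}\le T:=\frac{60}\delta\Big(1+\frac{\log(12n/\delta)}\tau\Big).
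\end{equation}

\textbf{4. Remove neurons.} Return the network and the certificate that Lemma~\ref{lem:sound} gives for $(T\alpha,T\beta)$.

\subsection{Proof sketch of Theorem~\ref{thm:prune} (full proof in Appendix~\ref{app:prune})}

A solution of the program behaves like a random sparse network together with a random admissible pair. The vector $\xi_u^s$ stands for the event that the random $\alpha_u$ is at most $s$, and $\zeta_v^t$ plays the same role for $\beta_v$. Drawing each weight independently from its marginal law preserves the expected sparsity and the mean error. The sampling noise is governed by the Euclidean norms of the rows and columns of the error, and these are at most its spectral norm. This is why sampling can compete with any sparse network.

The difficulty is that the variance of an entry involves the product $\alpha_u\beta_v$, whose mean may greatly exceed the product of the means. We therefore condition each entry on the event that neither factor is unusually large. Different entries are then divided by different probabilities. These probabilities form a Gram matrix of vectors close to $\one$, and a Neumann series shows that the division changes spectral norms by a bounded factor.

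\section{Conclusion}

The cut-path-metric describes, up to sign flips and a factor depending only on depth, what can be certified without using the slopes of the activations. Its minimization under a sparsity constraint has a polynomial-time approximation on every instance.

Our benchmark is the best certifiable error. The true error of a deep ReLU network can be smaller, for example if a neuron is never active, and we make no claim about that optimum. The semidefinite program is large, and we have not tested it numerically. It remains open whether the logarithm in \eqref{eq:intro} can be removed, and whether a similar guarantee holds with tied weights or for quantization.

\appendix
\bigskip\noindent{\large\bf Appendices}

\section{Proof of Lemma~\ref{lem:groth}}\label{app:groth}

A \emph{run} is a choice of $\|x\|_\infty\le1$ and $m\in[0,1]^H$. With the activations $\rho_v(t)=m_vt$, it produces pre-activations $h_v,h'_v$ in the two networks. By definition, $\dcut(\theta,\theta')$ is the maximum of $\sum_{v\in V_{L+1}}|h_v-h'_v|$ over runs. Every run is a one-dimensional solution of \eqref{eq:gram}, which proves the first inequality.

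For the second, we use Grothendieck's inequality in the following form (\citealp{krivine79}; see also \citealp{alonnaor}). There are jointly distributed random signs $X(e),Y(g)$, indexed by the unit vectors of a Euclidean space, such that
\[
\E[X(e)Y(g)]=\langle e,g\rangle/K_0,\qquad K_0=\frac{\pi}{2\log(1+\sqrt2)}<1.783.
\]
Put $c=2\sqrt2K_0<5.05$, $C_0=1$ and $C_\ell=c\sum_{j<\ell}C_j=c(1+c)^{\ell-1}$. Fix feasible vectors, in dimension at least two. We prove by induction on $\ell\ge1$ that there is a finitely supported random run such that
\begin{equation}\label{eq:ind}
\|\gamma\bh_v+\gamma'\bh'_v\|\le C_\ell\,\E|\gamma h_v+\gamma'h'_v|\qquad\text{for all }v\in V_\ell,\ \gamma,\gamma'\in\R.
\end{equation}
The lemma follows by taking $\ell=D$ and $(\gamma,\gamma')=(1,-1)$, and summing over the outputs.

\textbf{Step 1 -- Reduction to one source level.} For $j<\ell$, put
\[
\mathbf w_{v,j}=\sum_{u\in V_j}(\gamma\theta_{vu}\bz_u+\gamma'\theta'_{vu}\bz'_u).
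\]
It suffices to construct, for each $j$, one random run such that for all $v\in V_\ell$ and all $\gamma,\gamma'$,
\begin{equation}\label{eq:onelevel}
\|\mathbf w_{v,j}\|\le cC_j\,\E|\gamma h_v+\gamma'h'_v|.
\end{equation}
Indeed, mixing these runs with probabilities proportional to $C_j$ gives \eqref{eq:ind}, by the triangle inequality.

\textbf{Step 2 -- The input level.} For $j=0$, take $m=0$ and $x_u=\|\bz_u\|X(\bz_u/\|\bz_u\|)$, with $x_u=0$ if $\bz_u=0$. Then $\E[Y(g)(\gamma h_v+\gamma'h'_v)]=\langle g,\mathbf w_{v,0}\rangle/K_0$ for every unit vector $g$. This gives \eqref{eq:onelevel}.

\textbf{Step 3 -- A hidden level.} For $j\ge1$, draw the run given by \eqref{eq:ind} at level $j$, independently of $(X,Y)$. For $u\in V_j$, choose orthonormal vectors $e_{u,1},e_{u,2}$ whose span contains $\bz_u$ and $\bz'_u$. Define
\[
\omega_u=\frac1{\sqrt2}\sum_{i=1}^2X(e_{u,i})\big(\langle\bz_u,e_{u,i}\rangle,\langle\bz'_u,e_{u,i}\rangle\big)\in\R^2.
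\]
By Cauchy--Schwarz, \eqref{eq:gram} and the induction hypothesis, every value of $\omega_u$ satisfies
\[
|\langle(\gamma,\gamma'),\omega_u\rangle|\le\|\gamma\bz_u+\gamma'\bz'_u\|\le C_j\,\E|\gamma h_u+\gamma'h'_u|.
\]
The right-hand side is the support function of the compact convex set $\{C_j\E[d\cdot(h_u,h'_u)]:|d|\le1\}$, where $d$ ranges over functions of the run. So $\omega_u$ lies in this set. Hence there is $d_u\in[-1,1]$, depending on the run and on the two signs $X(e_{u,i})$, such that
\[
\E[d_u\cdot(h_u,h'_u)\mid X,Y]=\omega_u/C_j.
\]
Let $\sigma$ be an independent uniform sign. Form a new run by keeping $x$ and the masks below level $j$, setting $m_u=(1+\sigma d_u)/2$ on $V_j$, and setting all later masks to zero. The pre-activations at level $j$ are unchanged. In the next expectation, the terms of $h_v,h'_v$ that do not involve $\sigma$ contribute zero, so
\[
\E[\sigma Y(g)(\gamma h_v+\gamma'h'_v)]
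=\frac1{2C_j}\sum_{u\in V_j}\big\langle(\gamma\theta_{vu},\gamma'\theta'_{vu}),\E[Y(g)\omega_u]\big\rangle
=\frac{\langle g,\mathbf w_{v,j}\rangle}{cC_j}.
\]
Maximizing over unit vectors $g$ gives \eqref{eq:onelevel}.\qed

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

Let $\ell(v)$ be the level of $v$. For $N\ge1$, Cauchy--Schwarz on each row gives
\begin{equation}\label{eq:geom}
\sum_{v\in H}N^{-\ell(v)}(\theta z)_v^2\le\frac{\|\theta\|_F^2}{N}\sum_{u\in J}N^{-\ell(u)}z_u^2.
\end{equation}
We first prove a stronger statement, which is also used for pruning.

\begin{lemma}\label{lem:dual}
Suppose that $\dcut(\theta,\theta')<\varepsilon$. There are $\lambda\in(\R\setminus\{0\})^H$ and positive $\alpha,\beta$, with $\mass(\alpha,\beta)\le2K^D\varepsilon$, such that $\theta''=\lambda\diamond\theta'$ satisfies
\begin{equation}\label{eq:dual}
\|\theta\Delta+(\theta-\theta'')z''\|_{1/\beta}^2+\|(\theta''z'')_H\|_\alpha^2\le\|\Delta\|_{1/\beta}^2+\|z''\|_\alpha^2
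\end{equation}
for all $\Delta\in\R^H$ and $z''\in\R^J$.
\end{lemma}

\begin{proof}
\textbf{Step 1 -- Duality.} Add $\nu$ times the identity to the right-hand side of \eqref{eq:gram}. The feasible sets of Gram matrices are compact, by induction on the levels, and decrease to the original one as $\nu\downarrow0$. By Lemma~\ref{lem:groth}, the value is less than $K^D\varepsilon$ for some $\nu>0$. The zero Gram matrix now satisfies all the inequality constraints strictly, so Lagrange duality over the positive semidefinite cone applies.

Apply it to twice the objective. We get numbers $\alpha_u\ge0$ on the inputs and $\beta_v\ge0$ on the outputs, of total sum less than $2K^D\varepsilon$, and positive semidefinite forms $Q_v$ on $\R^2$, such that
\begin{equation}\label{eq:lagr}
\sum_{v\in V_{L+1}}\big(2y_v(h_v-h'_v)-\beta_vy_v^2\big)+\sum_{v\in H}Q_v(h_v,h'_v)
\le\sum_{u\in V_0}\alpha_uz_u^2+\sum_{v\in H}Q_v(z_v,z'_v).
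\end{equation}
This holds for all real $y,z,z'$ with $z=z'$ on $V_0$, where $h=\theta z$ and $h'=\theta'z'$.

\textbf{Step 2 -- Nondegeneracy.} Take $N=1+\|\theta\|_F^2+\|\theta'\|_F^2$ and a small $\nu'>0$. Add $\nu'$ to each $\alpha_u$ and $\beta_v$, and add $\nu'N^{-\ell(v)}$ times the identity to $Q_v$. By \eqref{eq:geom}, inequality \eqref{eq:lagr} becomes strict for $(y,z,z')\ne0$. It then survives small perturbations. We may thus assume that each $Q_v$ is positive definite with a nonzero off-diagonal entry, while keeping the bound on the sum.

\textbf{Step 3 -- Completing the square.} For $v\in H$, write
\[
Q_v(z,z')=(z-\lambda_vz')^2/\beta_v+\alpha_v(\lambda_vz')^2,\qquad\lambda_v\ne0,\quad\alpha_v,\beta_v>0.
\]
Substitute $z''_v=\lambda_vz'_v$ and $\Delta=z-z''$. Then $\lambda_vh'_v=(\theta''z'')_v$ and $h_v-\lambda_vh'_v=(\theta\Delta+(\theta-\theta'')z'')_v$. Choosing $y_v=(h_v-h'_v)/\beta_v$ turns \eqref{eq:lagr} into \eqref{eq:dual}.
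\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Take $\varepsilon>\dcut(\theta,\theta')$ and apply Lemma~\ref{lem:dual}. Let $z,z''$ be the values of the neurons for $\theta,\theta''$ on input $x$, and put $\Delta=z-z''$. For hidden $v$, we have $|\Delta_v|\le|(\theta z-\theta''z'')_v|$ and $|z''_v|\le|(\theta''z'')_v|$. The hidden terms on the left of \eqref{eq:dual} therefore dominate those on the right, and
\[
\|R_\theta(x)-R_{\theta''}(x)\|_{1/\beta}\le\|x\|_\alpha.
\]
By Cauchy--Schwarz,
\[
\|R_\theta(x)-R_{\theta''}(x)\|_1\le\Big(\sum_{V_{L+1}}\beta_v\sum_{V_0}\alpha_u\Big)^{1/2}\|x\|_\infty\le K^D\varepsilon\|x\|_\infty.
\]
Positive rescalings preserve the realization, so we may replace $\lambda$ by its signs. There are finitely many sign vectors, so one of them works for a sequence $\varepsilon\downarrow\dcut(\theta,\theta')$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:complete} and~\ref{lem:sound}}\label{app:lin}

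By taking adjoints, the second condition in \eqref{eq:adm} is equivalent to
\begin{equation}\label{eq:back}
\|\theta\Delta\|_{1/\beta}\le\|\Delta\|_{1/\beta}\qquad(\Delta\in\R^H).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Take $\theta'',\alpha,\beta$ from Lemma~\ref{lem:dual}, and put $E=\theta-\theta''$. Setting $z''=0$ in \eqref{eq:dual} gives \eqref{eq:back}.

Define $\bar\alpha=\alpha$ on $V_0$ and $\bar\alpha_v=\alpha_v/(1+\alpha_v\beta_v)$ on $H$. For hidden $v$,
\[
\bar\alpha_vt^2=\min_{t_1+t_2=t}\big(t_1^2/\beta_v+\alpha_vt_2^2\big).
\]
Given $z\in\R^J$, split $z=\Delta+z''$ optimally, with $\Delta$ supported on $H$. The right-hand side of \eqref{eq:dual} is then $\|z\|_{\bar\alpha}^2$. Since $\theta z=(\theta\Delta+Ez'')+\theta''z''$, its left-hand side is at least $\|(\theta z)_H\|_{\bar\alpha}^2$. So $(\bar\alpha,\beta)$ is admissible for $\theta$.

Let $U=\{v\in H:\alpha_v\beta_v>1\}$. Obtain $\theta^\circ$ by setting to zero the rows and columns of $\theta''$ indexed by $U$. Write $z=z_1+z_2$, with $z_1$ supported on $U$ and $z_2$ outside $U$. Then
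\[
(\theta-\theta^\circ)z=(\theta z_1+Ez_2)+(\theta''z_2)_U.
\]
On $U$ we have $1/\beta\le\alpha$ and $1/\beta\le2\bar\alpha$. Outside $U$ we have $\alpha\le2\bar\alpha$. Using \eqref{eq:dual},
\begin{align*}
\|(\theta-\theta^\circ)z\|_{1/\beta}^2
&\le2\|\theta z_1+Ez_2\|_{1/\beta}^2+2\|(\theta''z_2)_H\|_\alpha^2\\
&\le2\|z_1\|_{1/\beta}^2+2\|z_2\|_\alpha^2\le4\|z\|_{\bar\alpha}^2.
\end{align*}
The pair $(2\bar\alpha,2\beta)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Put $E=\theta-\tilde\theta$ and $U=\{v\in H:\alpha_v\beta_v>D^{-2}\}$. On $U$ we have $\|\cdot\|_{1/\beta}\le D\|\cdot\|_\alpha$. On $H\setminus U$ we have $\|\cdot\|_\alpha\le D^{-1}\|\cdot\|_{1/\beta}$. Splitting $z=z_1+z_2$ according to $U$, as above, gives
\[
\hat\theta z=(\theta z_2-Ez_2)_{I\setminus U},\qquad
(\theta-\hat\theta)z=\theta z_1+(\theta z_2)_U+(Ez_2)_{I\setminus U}.
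\]
By \eqref{eq:adm} and \eqref{eq:back},
\begin{equation}\label{eq:two}
\|(\hat\theta z)_H\|_\alpha\le(1+1/D)\|z\|_\alpha,\qquad\|\theta-\hat\theta\|_{\alpha,\beta}\le2D+1\le3D.
\end{equation}
Now let $z,\hat z$ be the values of the neurons on input $x$, and put $h=\theta z-\hat\theta\hat z$. There are diagonal matrices $P,\hat P$ with entries in $[0,1]$ such that
\[
\hat z=x+\hat P(\hat\theta\hat z)_H,\qquad h=\theta Ph_H+(\theta-\hat\theta)\hat z.
\]
The linear maps $z\mapsto\hat P(\hat\theta z)_H$ and $h\mapsto\theta Ph_H$ raise the level, so their $D$-th powers vanish. The first has norm at most $1+1/D$ for $\|\cdot\|_\alpha$. The second has norm at most one for $\|\cdot\|_{1/\beta}$. Summing the two finite Neumann series and using \eqref{eq:two}, we get
\[
\|\hat z\|_\alpha\le eD\|x\|_\alpha,\qquad\|h\|_{1/\beta}\le3eD^3\|x\|_\alpha.
\]
Cauchy--Schwarz on the outputs gives $\|R_\theta(x)-R_{\hat\theta}(x)\|_1\le\frac{3e}2D^3\mass(\alpha,\beta)\|x\|_\infty$, and $3e/2<5$.
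\end{proof}

\section{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

\textbf{Step 1 -- The clean-up is harmless.} A deleted neuron either always has value zero or influences no output, so the realization is unchanged for all activations. Deleting the same neurons from a competitor amounts to setting their masks to zero. Hence $\OPT_k$ does not increase, and we may work on the smaller graph.

Assume that more than $k$ nonzero weights remain. Let $w$ be the minimum of $1$ and of their absolute values. Each of them lies on a path with nonzero product, and every competitor misses one of them. By \eqref{eq:compare},
\begin{equation}\label{eq:range}
2^{-L}w^D\le\OPT_k\le\|\Phi(\theta)\|_1.
\end{equation}

\textbf{Step 2 -- A sparse solution with bounded $\alpha,\beta$.} Put $\mu=8K^D\OPT_k$. Lemma~\ref{lem:complete} with $\varepsilon=2\OPT_k$ gives $\theta^\circ$ and an admissible pair such that
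\[
\|\theta^\circ\|_0\le k,\qquad\|\theta-\theta^\circ\|_{\alpha,\beta}\le1,\qquad\mass(\alpha,\beta)\le\mu.
\]
Let $N=1+\|\theta\|_F^2$. Add $\mu N^{-\ell(u)}/n$ to $\alpha_u$ and $\mu N^{\ell(v)-D}/n$ to $\beta_v$. The pair stays admissible, by \eqref{eq:geom} for the graph and for its reverse. The norm $\|\cdot\|_{\alpha,\beta}$ does not increase, the mass is at most $2\mu$, and all entries are at least $\mu N^{-L}/n$.

Testing \eqref{eq:adm} on coordinate vectors gives $\alpha_v\theta_{vu}^2\le\alpha_u$ for hidden $v$, and $\beta_u\theta_{vu}^2\le\beta_v$ for hidden $u$. Following a path with nonzero product shows that all entries are at most $2\mu w^{-2L}$. Together with \eqref{eq:range}, these bounds give an integer $B$, computable from $\theta$ and polynomial in its bit size, such that all entries lie in $[2^{-B},2^B]$. This is the integer used by the algorithm.

\textbf{Step 3 -- The program has value at most $2\mu$.} Put $E=\theta-\theta^\circ$. Since $\|E\|_{\alpha,\beta}\le1$, the matrix
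\[
\begin{pmatrix}\operatorname{diag}\beta&E\\E^\top&\operatorname{diag}\alpha\end{pmatrix}
\]
is the Gram matrix of some vectors $g_v,f_u$. Take $\one$ to be the scalar $1$, and set
\begin{gather*}
\xi_u^s=1_{\alpha_u\le s},\qquad\zeta_v^t=1_{\beta_v\le t},\qquad f_u^s=\xi_u^sf_u,\qquad g_v^t=\zeta_v^tg_v,\\
\kappa_{vu}=1_{\theta^\circ_{vu}\ne0},\qquad r_{vu}=\frac{E_{vu}^2}{\alpha_u\beta_v},\qquad
q=\xi_u^s\zeta_v^t\kappa_{vu},\qquad p=\xi_u^s\zeta_v^t-q,\qquad M=qE_{vu}.
\end{gather*}
Constraints (C1), (C3) and (C4) are immediate. Constraint (C2) holds because the rows and columns of a matrix of spectral norm at most one have Euclidean norm at most one. For (C5), the case $\xi_u^s\zeta_v^t=0$ is trivial. Otherwise $E_{vu}^2\le st\,r_{vu}\le st$, and $E_{vu}=\theta_{vu}$ when $p=1$. This gives all of (C5).

From now on the variables denote an optimal solution of the program, so $\mass(\alpha,\beta)\le2\mu$. We omit the superscripts $s_u,t_v$ chosen by the algorithm.

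\textbf{Step 4 -- The mean error.} Put $\bar\xi_u=\one-\xi_u$, $\bar\zeta_v=\one-\zeta_v$ and $\pi_{vu}=\langle\zeta_v,\xi_u\rangle$. By (C3), we have $\|\bar\xi_u\|^2,\|\bar\zeta_v\|^2\le\eta$ and
\[
1-\pi_{vu}=\|\bar\xi_u\|^2+\|\bar\zeta_v\|^2-\langle\bar\zeta_v,\bar\xi_u\rangle.
\]
In particular $\pi_{vu}\ge1-3\eta\ge3/4$. Entrywise multiplication by each of the three terms multiplies $\|\cdot\|_{\alpha,\beta}$ by at most $\eta$. The first two are diagonal scalings. For the third, expanding the inner product in coordinates and applying Cauchy--Schwarz gives
\[
\Big|\sum_{v,u}y_vA_{vu}z_u\langle\bar\zeta_v,\bar\xi_u\rangle\Big|
\le\|A\|_{\alpha,\beta}\Big(\sum_v\beta_vy_v^2\|\bar\zeta_v\|^2\Big)^{1/2}\Big(\sum_u\alpha_uz_u^2\|\bar\xi_u\|^2\Big)^{1/2}.
\]
Since $1/\pi_{vu}=\sum_{j\ge0}(1-\pi_{vu})^j$, entrywise division by $\pi$ multiplies the norm by at most $1/(1-3\eta)\le4/3$.

By (C4), $\|\sum_uz_uf_u\|\le\|z\|_\alpha$ and $\|\sum_vy_vg_v\|\le\|y\|_\beta$. So the matrix $(\langle g_v,f_u\rangle)$ has $\|\cdot\|_{\alpha,\beta}$ at most one. By \eqref{eq:law} and (C5), $\E(\theta-\tilde\theta)_{vu}=\langle g_v,f_u\rangle/\pi_{vu}$ on edges, and both sides vanish elsewhere. Hence
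\begin{equation}\label{eq:mean}
\|\theta-\E\tilde\theta\|_{\alpha,\beta}\le4/3.
\end{equation}

\textbf{Step 5 -- The fluctuations.} Let $Z_{vu}$ be $\theta_{vu}$ minus one draw from \eqref{eq:law}, divided by $\sqrt{\alpha_u\beta_v}$. By (C5) and the bound $s_ut_v\le4\alpha_u\beta_v/\eta^2$,
\[
|Z_{vu}|\le2/\eta,\qquad\E Z_{vu}^2\le\frac{4r_{vu}}{\eta^2\pi_{vu}}\le\frac{6r_{vu}}{\eta^2}.
\]
We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Let $A_i$ be independent centered $d_1\times d_2$ matrices with $\|A_i\|\le b$, such that $\sum\E A_iA_i^\top$ and $\sum\E A_i^\top A_i$ have norm at most $\sigma^2$. Then
\[
\mathbb P\Big(\Big\|\sum_iA_i\Big\|>\sqrt{2\sigma^2\Lambda}+\tfrac23b\Lambda\Big)\le(d_1+d_2)e^{-\Lambda}.
\]
Take one matrix for each edge and each draw, with the single nonzero entry $(Z_{vu}-\E Z_{vu})/\tau$. Both variance matrices are diagonal. By (C2), we may take $\sigma^2=6/(\eta^2\tau)$ and $b=4/(\eta\tau)$. Put $\Lambda=\log(12n/\delta)$. With probability at least $1-\delta/6$, this inequality and \eqref{eq:mean} give
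\[
\|\theta-\tilde\theta\|_{\alpha,\beta}\le\frac43+\frac1\eta\sqrt{\frac{12\Lambda}\tau}+\frac{8\Lambda}{3\eta\tau}\le\frac5\eta\Big(1+\frac\Lambda\tau\Big)=T.
\]

\textbf{Step 6 -- Sparsity and conclusion.} By (C2) and (C5), $\E\|\tilde\theta\|_0\le\tau k/(1-\delta/4)$. By Markov's inequality, $\|\tilde\theta\|_0$ exceeds $(1+\delta)\tau k$ with probability at most $1/(1+\delta/2)\le1-\delta/3$. So each attempt satisfies \eqref{eq:stop} with probability at least $\delta/6$.

The pair $(T\alpha,T\beta)$ is admissible, and $\|\theta-\tilde\theta\|_{T\alpha,T\beta}\le1$. The last step of the algorithm only removes weights. By Lemma~\ref{lem:sound}, its certificate satisfies
\[
\hat\varepsilon\le10D^3T\mu=80D^3K^D\,T\,\OPT_k.
\]
Since $K<7$, we have $D^3K^D=O(7^L)$, which is the stated bound.

\textbf{Numerical precision.} The program has polynomial size, and its variables are at most exponential in the input size. The ellipsoid method finds in polynomial time a point whose suboptimality and constraint violations are below any prescribed exponentially small tolerance. By changes of the same order, we can make the Gram matrix positive semidefinite and enforce $|M|\le q\sqrt{st}$. The entries of $\alpha,\beta$ are bounded below by $2^{-B}$ and the $\pi_{vu}$ by a constant, up to that tolerance. So \eqref{eq:adm} and the estimates of Steps 4--6 hold up to factors exponentially close to one. The slack in the constants absorbs these factors, as well as the rounding of the sampling probabilities.\qed

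\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\textbf{(i) The exponential factor.} Let $A$ be the signed edge--vertex incidence matrix of a graph without isolated vertices. Then $\|A\|_{\infty\to1}$ is twice the maximum cut. There is a rational $g>1$ for which it is NP-hard, given $A$ and a rational $t>0$, to distinguish $\|A\|_{\infty\to1}\ge gt$ from $\|A\|_{\infty\to1}\le t/g$ \citep{hastad}.

Build a block from a neuron $o$ to a neuron $o'$ as follows. For each column $j$, connect $o$ to two neurons $j^\pm$ with weights $\pm1$. For each row $i$, connect two neurons $i^\pm$ to $o'$ with weights $\pm1$. Whenever $A_{ij}\ne0$, connect both $j^\pm$ to both $i^\pm$ with weight $A_{ij}$. Under masks, the gain of the block is
\[
\sum_{i,j}(m_{i^+}-m_{i^-})A_{ij}(m_{j^+}-m_{j^-}),
\]
whose largest absolute value is $\|A\|_{\infty\to1}$.

Let $r$ be the number of edges of a block. Chain $r$ blocks, starting from the only input, so that $L=3r$. Connect the end of the chain to $4r^2$ outputs by \emph{final} edges of weight one. Connect the input to $4r^2$ other outputs by \emph{direct} edges of weight $t^r$. Put $k=5r^2$. A network with at most $5k/4$ weights cannot keep all the final edges and all the direct edges.

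If $\|A\|_{\infty\to1}\ge gt$, removing the direct edges gives $\OPT_k\le4r^2t^r$, while losing any final edge costs at least $(gt)^r$. If $\|A\|_{\infty\to1}\le t/g$, removing the final edges gives $\OPT_k\le4r^2(t/g)^r$, while losing any direct edge costs at least $t^r$. An algorithm with ratio below $g^r/(4r^2)$ therefore keeps all the final edges exactly in the first case. Since $n=O(r^2)$, the claim follows with $c=g^{1/4}$.

\textbf{(ii) The slack.} \citet{manurangsi} proved that, under the exponential time hypothesis, there is $c'>0$ for which the following task has no polynomial-time algorithm. Given a graph on $N$ vertices and an integer $h$, distinguish the existence of an $h$-clique from the case where all $h$-vertex subgraphs have edge density at most $N^{-1/(\log\log N)^{c'}}$. Under the randomized hypothesis, the same reduction excludes randomized algorithms. We may assume that $h$ is large.

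Take one input and one output for each vertex. For each ordered pair of adjacent vertices, put an edge with an independent uniform weight $\pm1$. Let $k$ be the number of these edges minus $h(h-1)$; instances with $k<1$ are trivial. Suppose that there is an $h$-clique. Removing its edges gives $\OPT_k\le2h^{3/2}$ with probability at least $1-4^he^{-2h}$, by Hoeffding's inequality and a union bound over pairs of sign vectors.

An algorithm with ratio $g\ge1$ sets to zero a set $F$ of at least $h^2/2$ edges. By Khintchine's inequality, the sum of the Euclidean norms of the rows of a matrix is at most $\sqrt2$ times its $\infty\to1$ norm, and likewise for the columns. Applied to $\theta-\hat\theta$, this gives
\[
\sum_v\sqrt{\deg_F(v)}\le6gh^{3/2},
\]
where the sum is over inputs and outputs. The neurons with $\sqrt{\deg_F(v)}\le\sqrt h/(24g)$ touch at most $h^2/4$ edges of $F$. At most $144g^2h$ neurons remain. The algorithm has thus found at most $144g^2h$ vertices spanning at least $h^2/8$ edges of the graph. By averaging, some $h$-vertex subgraph then has density $\Omega(g^{-4})$. For polylogarithmic $g$, no such set of vertices exists in the second case, so the two cases are distinguished.\qed

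\end{document}
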